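# Random Asynchrony Weakens Function Sharing with Lipschitz-Gradient Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the function sharing protocol of Gade and Vaidya, agents add random masks with zero sum to their objectives and then run distributed gradient descent. We determine how smooth the objectives must be for this protocol to be statistically private against an adversary who sees every state. We consider strongly convex aggregates with an interior minimizer in dimension at least two, step sizes $c/k$ with $c$ large enough, and masks that have Lipschitz gradients and are drawn independently of the objectives.

For synchronous updates with a fixed mixing matrix, other than exact averaging, the critical Hölder smoothness is $9/4$. For random asynchronous updates, such as pairwise gossip on a 2-connected graph, it is $5/2$. Above the threshold, Gaussian masks make the leakage of the entire execution arbitrarily small, provided the good agents are connected. Below it, every mask distribution fails: some two instances with the same aggregate can be distinguished with probability one. We also find the optimal polynomial rate of the attack. In this setting, the results confirm in a strong form the conjecture that asynchrony adds no privacy against an adversary who tracks the updates.

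## 1 Introduction

Distributed learning lets agents fit a common model while their data stay local. The iterates they exchange, however, reveal gradients of their private objectives. Gade and Vaidya [1] proposed *function sharing* as a remedy. Neighbors exchange random functions once, over secure links, and use them to obfuscate their objectives without changing the sum. If a coalition does not disconnect the good agents, then its observations are compatible with every division of the aggregate among them.

Compatibility does not rule out a statistical test that identifies the true division. Moreover, the masks cannot be arbitrary, since the convergence theorem in [1] requires Lipschitz gradients. This leads to the question studied here: *which objectives can such masks hide, and does the answer depend on when the agents update?*

The second half of the question also comes from [1]. Lou, Yu and Wang [4] argued that asynchronous updates protect privacy, and left the privacy of randomized algorithms open. Gade and Vaidya regarded the synchronous setting as the harder one to protect. They also conjectured that asynchrony gives no additional privacy once the adversary can track the updates. We show that, for function sharing, random asynchrony can destroy privacy that the synchronous algorithm has.

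The closest earlier guarantees concern finite-dimensional classes. The sequel [2] proves compatibility for polynomials of bounded degree. Gupta, Gade, Chopra and Vaidya [3] prove Kullback–Leibler (KL) privacy for affine terms and for coefficients of univariate polynomials. These analyses give the adversary the entire obfuscated functions, so they cannot detect any effect of the update schedule.

Random series have been used to privatize functions in [5, 6], and with zero-sum structure in [7]. The impossibility theorem of Nozari, Tallapragada and Cortés [5] concerns noisy messages and instances with different aggregates. Gossip is known to amplify privacy against observers with a local view [8], whereas the adversary of [1] sees all states. We know of no earlier lower bound for function sharing that holds for all mask distributions when the good agents are connected.

### 1.1 Contributions

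We work under Assumptions 1–3 below: a strongly convex aggregate with an interior minimizer in dimension $D\ge2$, objective-independent masks with Lipschitz gradients, and a fixed synchronous or i.i.d. asynchronous schedule. Step sizes are harmonic. For objectives of Hölder smoothness $s$, the results are governed by three numbers.

| Schedule | Dimension $d$ of the query set | Threshold $s^*=2+d/2$ | Rate $\kappa=(s^*-s)/d$ |
|---|---|---|---|
| Synchronous | $1/2$ | $9/4$ | $9/2-2s$ |
| Asynchronous | $1$ | $5/2$ | $5/2-s$ |

1. **A lower bound for all masks.** If $2<s<s^*$, there is a segment of instances with a common aggregate on which the adversary locates almost every instance to within $T^{-\kappa+\eta}$ after $T$ iterations, for any fixed $\eta>0$ (Theorem 2). The masks may be arbitrarily large, correlated and heavy-tailed.
2. **A matching construction.** If the good agents are connected, one family of Gaussian masks gives arbitrarily small leakage for every $s>s^*$ (Theorem 1). For $s<s^*$, the same masks show that the exponent $\kappa$ is optimal.
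3. **A separation.** For $9/4<s<5/2$, the synchronous algorithm can be made private and the asynchronous algorithm cannot (Corollary 3). With at least three agents, it suffices that each agent skips its gradient step independently with some small fixed probability.

Several ingredients are borrowed. Theorem 1 uses the spanning tree construction of [1], the KL criterion of [3], and the divergence decomposition familiar from bandit problems [13]. The convergence estimates follow the usual approach for these algorithms [9, 10]. The attack is a correlation test in the spirit of tracing attacks [11], applied to the random-sign bumps of nonparametric testing [12]. The main work is to determine the geometry of the query points for arbitrary masks, and to handle their dependence on the secret.

### 1.2 Organization

Section 2 gives the model, and Section 3 gives the algorithm and the Gaussian masks. Section 4 analyzes the iterates and then proves the privacy guarantee and the lower bound.

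### 1.3 Notation

There are $S$ agents on a connected graph with bidirectional links. States are stored as $S\times D$ arrays, whose row $i$ belongs to agent $i$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\bar x$ for the average row of $x$, and $\Pi=\mathrm{Id}-\frac1S\mathbf 1\mathbf 1^{\top}$. The space of arrays whose rows sum to zero is $\mathcal Z$.

For $Q\subset\mathbb R^D$, let $N(Q,h)$ be the largest number of points of $Q$ at pairwise distances at least $h$. For $s=2+\beta$ with $0<\beta<1$, the norm $\|u\|_s$ is the sum of the suprema over $\mathbb R^D$ of $|u|$, $|\nabla u|$ and $|\nabla^2u|$, and of the $\beta$-Hölder constant of $\nabla^2u$.

Constants $C$ may depend on the fixed parameters of the model, including $D$, the graph and the law of the schedule. Unless stated otherwise, they do not depend on the instance or the masks.

## 2 Problem Formulation

The agents minimize $\bar f=\frac1S\sum_i f_i$ over the closed unit ball $\mathcal X\subset\mathbb R^D$, where $D\ge2$. Fix $s=2+\beta\in(2,3)$ and any $L>0$.

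**Assumption 1 (Objectives).** The instance $\mathbf f=(f_1,\dots,f_S)$ belongs to the class $\mathcal F_s$ defined by the following conditions.

- Each $f_i$ satisfies $\|f_i-|x|^2\|_s\le L$.
- The average $\bar f$ is 1-strongly convex on $\mathcal X$.
- The minimizer $x^*$ of $\bar f$ on $\mathcal X$ satisfies $|x^*|\le1/2$.

We put $\|\mathbf f-\mathbf f'\|=\max_i\|f_i-f_i'\|_s$.

**Assumption 2 (Masks).** Each directed link $(i,i')$ carries a random function $R_{i,i'}$ whose gradient is almost surely Lipschitz on $\mathcal X$. The joint distribution of these functions, called the *mask law*, does not depend on the instance.

At iteration $k$, the agents mix their states with a doubly stochastic matrix $B_k$ that respects the graph. The agents in a set $A_k$ then take a gradient step.

**Assumption 3 (Schedule).** The pairs $(B_k,A_k)$ are i.i.d. and independent of the masks. Each $p_i=\mathbb P(i\in A_k)$ is positive. For some $\rho\in(0,1)$ and all $y$,
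$$\mathbb E|\Pi B_ky|^2\le\rho^2|\Pi y|^2 .$$
The schedule is of one of two kinds.

- **Synchronous.** All agents are always active, and $B_k=B$ is a fixed matrix whose rows are not all equal. We number the agents so that rows 1 and 2 differ.
- **Asynchronous.** With $\chi_k=(\mathbf 1\{i\in A_k\}/p_i)_i$, the possible values of $\Pi\chi_k$ span a space of dimension at least two. Any two agents may be numbered 1 and 2.

The condition on the rows of $B$ excludes only exact averaging on a complete graph. Throughout, $d$, $s^*$ and $\kappa$ have the values in the table. In particular, $\kappa=1/2-\beta/d$.

**Example 1 (Skipped updates).** Let $S\ge3$, keep a fixed matrix $B$ with the contraction property, and let the agents be active independently with probabilities $p_i\in(0,1)$. This is the scheme of [4] with random update times and with gradients evaluated after mixing. The values of $\Pi\chi_k$ span $S-1$ dimensions, so the schedule is asynchronous.

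**Example 2 (Pairwise gossip [9]).** Choose a random edge, giving every edge positive probability. Its endpoints average their states and are active. The values of $\chi_k$ span $S$ dimensions if the graph is not bipartite, and $S-1$ if it is. Applying $\Pi$ loses at most one dimension. A 2-connected graph has $S\ge3$, and $S\ge4$ if it is bipartite. Hence this schedule is asynchronous on every 2-connected graph.

### 2.1 Adversary Model

As in [1], a coalition $\mathcal C$ follows the protocol and observes all states. Agents outside $\mathcal C$ are *good*. The view of the coalition through iteration $T\le\infty$ consists of all states, the schedule, its own objectives, and the masks on links that touch $\mathcal C$. We denote the law of this view by $\mathrm{View}_T(\mathbf f)$.

### 2.2 Privacy Definitions

Two instances are *equivalent* if they have the same sum and agree on $\mathcal C$.

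**Definition 1.** The class $\mathcal F_s$ *can be hidden* if, for every $\epsilon>0$, some mask law gives
$$\mathrm{KL}\big(\mathrm{View}_\infty(\mathbf f)\,\|\,\mathrm{View}_\infty(\mathbf f')\big)\le\epsilon$$
for all equivalent $\mathbf f,\mathbf f'\in\mathcal F_s$. The class is *exposed* if, for every mask law, some equivalent pair in $\mathcal F_s$ has mutually singular laws $\mathrm{View}_\infty$.

Exposure also rules out $(\epsilon,\delta)$-indistinguishability of equivalent instances, for every finite $\epsilon$ and every $\delta<1$.

## 3 The Function Sharing Algorithm

After exchanging masks, agent $i$ forms
$$\hat f_i=f_i+Z_i,\qquad Z_i=\sum_{i'\sim i}(R_{i',i}-R_{i,i'}).$$
Thus $\sum_i\hat f_i=S\bar f$. Starting from fixed states in $\mathcal X$, the agents compute, for $k\ge1$,
$$v_k=B_kx_k,\qquad x_{k+1}^i=\begin{cases}\mathcal P_{\mathcal X}\big[v_k^i-\alpha_k^i\nabla\hat f_i(v_k^i)\big],& i\in A_k,\\ v_k^i,& i\notin A_k,\end{cases}$$
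where $\mathcal P_{\mathcal X}$ is the Euclidean projection. Step sizes are set by local counters:
$$\alpha_k^i=\frac{c}{\Gamma_k^i+b_i},\qquad \Gamma_k^i=1+\#\{l<k:i\in A_l\}.$$

The constant $c>1$ is public. Without our normalization, this condition says that $c$ times the strong convexity modulus exceeds 1. The offsets $b_i\ge0$ are fixed. The privacy guarantee allows the adversary to know them, and the attack does not use them. A synchronous schedule with equal offsets gives Algorithm 1 of [1], with the kind of step sizes and mixing matrix used in its experiment.

If $i\in A_k$, we say that agent $i$ makes a *query* at $v_k^i$. Let $Q_T$ be the set of points queried through iteration $T$, and let $Q_T^{12}$ be the set queried by agents 1 and 2. Let $M\ge1$ be the least number that bounds the norm and the Lipschitz constant of every $\nabla\hat f_i$ on $\mathcal X$.

**Remark 1 (Why the schedule matters).** The following picture guides the proofs. Synchronous queries approach $x^*$ at distance about $1/k$, with spacing $1/k^2$. Under asynchrony, the local gradients no longer cancel within each iteration, and the queries follow a random walk with spacing $1/k$. A query at distance $h$ from all earlier ones sees a new feature of the objective, with gradient of size $h^{1+\beta}$. Over that distance, the gradient of a mask changes by only $O(h)$. The accumulated squared signal-to-noise ratios are therefore $\sum_k k^{-4\beta}$ and $\sum_k k^{-2\beta}$ in the two cases.

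### 3.1 Generating the Masks

We use a standard fact about compactly supported wavelets [15]. There is an orthogonal basis of $L^2(\mathbb R^D)$ consisting of functions $\psi_\lambda(x)=\psi(2^jx-z)$, with level $j=j(\lambda)\ge0$ and $z\in\mathbb Z^D$. Here $\psi$ ranges over finitely many compactly supported $C^3$ functions, and the scaling function is used only at level 0. Every $u$ with $\|u\|_s<\infty$, where $2<s<3$, has an expansion
$$u=\sum_\lambda u_\lambda\psi_\lambda,\qquad |u_\lambda|\le C\,2^{-sj(\lambda)}\|u\|_s. \tag{1}$$
The coefficient bound permits termwise differentiation. We retain only the wavelets whose supports meet $\mathcal X$.

For $\sigma\ge1$, the *Gaussian mask* on a directed link $e$ is
$$R_e=\sigma\sum_\lambda(1+j(\lambda))^{-2}\,2^{-2j(\lambda)}\,\zeta_{e,\lambda}\,\psi_\lambda, \tag{2}$$
where the $\zeta_{e,\lambda}$ are independent standard normal variables.

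Level $j$ has $O(2^{jD})$ terms, whose supports have bounded overlap. Its $C^2$ norm is therefore at most $C\sigma(1+j)^{-2}\max_{j(\lambda)=j}|\zeta_{e,\lambda}|$. This maximum has $L^2$ norm $O(\sqrt{1+j})$. Summing over $j$ shows that these masks satisfy Assumption 2 and that, uniformly over $\mathcal F_s$,
$$\mathbb E M^2\le C\sigma^2. \tag{3}$$

## 4 Convergence Analysis and Privacy Results

### 4.1 Convergence Analysis

In this subsection the instance and the masks are fixed, and probabilities refer to the schedule. Define
$$\delta_k=|\Pi x_k|,\qquad r_k=|\bar x_k-x^*|,\qquad W_k=\sum_i|x_k^i-x^*|^2=Sr_k^2+\delta_k^2,$$
$$a_k=\max_i\alpha_k^i,\qquad \tau_k=\max_i|kp_i\alpha_k^i/c-1|.$$
All of these are determined before iteration $k$.

Mixing preserves the average and does not increase disagreement. Also $|x_{k+1}^i-v_k^i|\le Ma_k$. Hence
$$|v_k^i-\bar x_k|\le\delta_k,\qquad |v_{k+1}^i-v_k^i|\le\delta_k+\delta_{k+1}+Ma_k. \tag{4}$$

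We also use a form of Chung's lemma [16], which follows by induction. If $k_1\ge c$ and a nonnegative sequence satisfies $y_{k+1}\le(1-c/k)y_k+H/k^2$ for $k\ge k_1$, then
$$ky_k\le\max\{k_1y_{k_1},\,H/(c-1)\}\qquad(k\ge k_1). \tag{5}$$

**Lemma 1.** For every $q\ge2$,
$$\|a_k\|_{L^q}\le C_q/k,\qquad \|\delta_k\|_{L^q}\le C_qM/k,\qquad \mathbb E\tau_k^2\le C/k.$$
Moreover, for every $h>0$,
$$\mathbb EW_k\le CM^2/k,\qquad \mathbb P\Big(\sup_{k\ge K}W_k\ge h^2\Big)\le\frac{CM^2}{Kh^2}.$$
Almost surely, all states converge to $x^*$, $a_k=O(1/k)$, $\delta_k\le k^{-1+o(1)}$, and the projection is eventually inactive.

**Proof.** The variable $\Gamma_k^i-1$ is binomial, so $\Gamma_k^i\ge kp_i/2$ except with exponentially small probability. Since $a_k\le c$, the bound on $a_k$ follows. Next,
$$kp_i\alpha_k^i/c-1=(kp_i-\Gamma_k^i-b_i)\,\alpha_k^i/c .$$
Cauchy–Schwarz and the binomial fourth moment give the bound on $\tau_k$.

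We always have $|\Pi B_kx_k|\le\delta_k$. Assumption 3 therefore gives $\mathbb E|\Pi B_kx_k|^q\le\rho^2\,\mathbb E\delta_k^q$. Thus
$$\|\delta_{k+1}\|_{L^q}\le\rho^{2/q}\|\delta_k\|_{L^q}+C_qM/k,$$
which yields the bound on $\delta_k$.

Mixing and projection do not increase the total squared distance to $x^*$. Hence
$$W_{k+1}\le W_k-2\sum_{i\in A_k}\alpha_k^i\langle\nabla\hat f_i(v_k^i),v_k^i-x^*\rangle+SM^2a_k^2 .$$
Each inner product is a $3M$-Lipschitz function of $v_k^i$. Replacing every $v_k^i$ by $\bar x_k$ thus costs at most $6SMa_k\delta_k$. By strong convexity,
$$2\sum_ip_i\alpha_k^i\langle\nabla\hat f_i(\bar x_k),\bar x_k-x^*\rangle\ge\frac{2cS}{k}(r_k^2-M\tau_kr_k)\ge\frac{cS}{k}(r_k^2-M^2\tau_k^2).$$
Consequently $\mathbb E[W_{k+1}\mid\text{past}]\le(1-c/k)W_k+J_k$, where
$$J_k=\frac ck(\delta_k^2+SM^2\tau_k^2)+6SMa_k\delta_k+SM^2a_k^2,\qquad \mathbb EJ_k\le CM^2/k^2 .$$

Now (5) bounds $\mathbb EW_k$. Optional stopping at the first $k\ge K$ with $W_k\ge h^2$ gives
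$$h^2\,\mathbb P\Big(\sup_{k\ge K}W_k\ge h^2\Big)\le\mathbb EW_K+\sum_{k\ge K}\mathbb EJ_k\le CM^2/K .$$
This proves almost sure convergence. The remaining assertions follow from the law of large numbers, the Borel–Cantelli lemma, and $|x^*|\le1/2$. ∎

The next proposition contains all the geometric information needed for privacy. Let $G^*\in\mathcal Z$ be the array with rows $\nabla\hat f_i(x^*)$.

**Proposition 1 (Geometry of the queries).**

**(a)** For $0<h\le1$,
$$\mathbb E N(Q_\infty,h)\le C\log(2/h)\,\min\{M^2h^{-d},\,M^{3/2}h^{-1}\}.$$

**(b)** Almost surely, a query at iteration $k$ is within distance $k^{-1/d+o(1)}$ of the previous query of the same agent.

**(c)** There is a Lebesgue-null subset of $\mathcal Z$, depending only on the law of the schedule, such that for $G^*$ outside it, almost surely,
$$N(Q_T^{12},T^{-1/d})\ge T^{1-o(1)}.$$

**Proof.** *Step 1: a bound for both schedules.* Put $K=\lceil M^2h^{-D-2}\rceil$. By (4) and Lemma 1, each polygonal path $v_1^i,\dots,v_K^i$ has expected length at most $CM\log(2K)$. A path of length $l$ contains at most $1+l/h$ points that are $h$-separated.

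All later queries lie within $h$ of $x^*$, except on an event of probability at most $Ch^D$. On that event we use $N(\mathcal X,h)\le Ch^{-D}$. Altogether,
$$\mathbb EN(Q_\infty,h)\le CMh^{-1}\log(2M/h)\le CM^{3/2}h^{-1}\log(2/h).$$

This proves (a) for asynchronous schedules. For these schedules, the gaps between activations of an agent near iteration $k$ are almost surely $O(\log k)$. So (b) follows from (4) and Lemma 1.

*Step 2: synchronous schedules.* The execution is now deterministic, and Lemma 1 gives $W_k\le CM^2/k$ and $\delta_k\le CM/k$. Choose $k_1=\lceil C_1M^2\rceil\ge c$, with $C_1$ so large that for $k\ge k_1$:

- the projection is inactive;
- $Ma_k\le(1-\rho)/2$;
- $\nabla^2\bar f\preceq(k/c)\,\mathrm{Id}$ on $\mathcal X$.

Let $G_k$ have rows $\nabla\hat f_i(v_k^i)$, and let $\boldsymbol\alpha_k=\operatorname{diag}(\alpha_k^i)$. For $k\ge k_1$,
$$v_{k+1}=B(v_k-\boldsymbol\alpha_kG_k). \tag{6}$$
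Averaging the rows and using $\alpha_k^i=c/k+O(k^{-2})$ gives
$$\bar x_{k+1}=\bar x_k-\frac ck\nabla\bar f(\bar x_k)+O(M^2/k^2).$$
The map $x\mapsto x-(c/k)\nabla\bar f(x)$ fixes $x^*$ and is $(1-c/k)$-Lipschitz on $\mathcal X$. By (5), $r_k\le CM^2/k$. It follows that $|\bar x_{k+1}-\bar x_k|\le CM^2/k^2$.

Put $u_k=v_{k+1}-v_k$, so that $|u_k|\le|\Pi u_k|+CM^2/k^2$. Subtracting consecutive cases of (6) gives
$$|\Pi u_{k+1}|\le\rho|\Pi u_k|+Ma_{k+1}|u_k|+\frac{CM}{k^2}\le\frac{1+\rho}2|\Pi u_k|+\frac{CM^2}{k^2}.$$
Since $|u_{k_1}|\le C$, we obtain
$$|v_{k+1}-v_k|\le CM^2/k^2\qquad(k\ge2k_1). \tag{7}$$

This proves (b). It also shows that each agent's path after iteration $K=2k_1+\lceil h^{-1/2}\rceil$ has length at most $CM^2/K$. Hence
$$N(Q_\infty,h)\le S\big(K+1+CM^2/(Kh)\big)\le CM^2h^{-1/2},$$
which completes (a).

For (c), consider the bounded sequence $y_k=k\Pi v_k$. By (6), it satisfies $y_{k+1}=\Pi B(y_k-cG^*)+o(1)$. The operator norm of $\Pi B$ is at most $\rho$, so $y_k\to-c\,\Pi B(\mathrm{Id}-\Pi B)^{-1}G^*$. With $\mathbf e_i$ denoting the coordinate vectors of $\mathbb R^S$,
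$$k(v_k^1-v_k^2)\longrightarrow z:=-c\,(\mathbf e_1-\mathbf e_2)^{\top}B(\mathrm{Id}-\Pi B)^{-1}G^* .$$
The map $(\mathrm{Id}-\Pi B)^{-1}$ is a bijection of $\mathcal Z$. The vector $(\mathbf e_1-\mathbf e_2)^\top B$ is nonzero and has zero sum. Thus $z\ne0$ for $G^*$ outside a proper subspace of $\mathcal Z$.

For such $G^*$ and large $T$, one of the two agents is displaced by at least $|z|/(4T)$ between iterations $\lceil T/2\rceil$ and $T$. By (7), its steps have length $O(T^{-2})$. Projecting onto the direction of displacement, we find $\Omega(T)$ queries that are $T^{-2}$-separated.

*Step 3: part (c) for asynchronous schedules.* A planar random walk visits nearly as many sites as it takes steps [14]. We need a version of this fact that tolerates the drift caused by arbitrary masks. Fix $\gamma\in(0,1)$. In this step, constants may also depend on $M$, $G^*$ and $\gamma$.

The vectors
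$$\omega_k=-\frac cS\sum_i\chi_k^iG_i^*=-\frac cS(G^*)^\top\Pi\chi_k$$
are i.i.d., bounded and centered. Take two linearly independent values $\pi,\pi'$ of $\Pi\chi_k$. The linear map $G\mapsto(G^\top\pi,G^\top\pi')$ sends $\mathcal Z$ onto $\mathbb R^D\times\mathbb R^D$. Since $D\ge2$, the covariance of $\omega_k$ has rank at least two for $G^*$ outside a null set. For such $G^*$, choose a linear map $\Lambda:\mathbb R^D\to\mathbb R^2$ for which $\Lambda\omega_k$ has identity covariance.

Define $e_k$ by
$$\bar x_{k+1}-\bar x_k=(\omega_k+e_k)/k .$$
If no projection is active, then $|e_k|\le C(\tau_k+\sqrt{W_k})$. If one is active, then $\sqrt{W_k}+Ma_k\ge1/2$, while $|e_k|\le C(1+\tau_k)$. In both cases $|e_k|\le C(\tau_k+\sqrt{W_k}+a_k)$. Lemma 1 gives
$$\mathbb E|e_k|^2\le C/k. \tag{8}$$

On $\mathbb R^2$, let $w(y)=(w_0^2+|y|^2)^{1/2}$ and $\Phi=w^\gamma$. The Laplacian of $\Phi$ is
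$$2\gamma w^{\gamma-2}+\gamma(\gamma-2)|y|^2w^{\gamma-4}\ \ge\ \gamma^2w^{\gamma-2},$$
and its third derivatives are $O(w^{\gamma-3})$, uniformly in $w_0$. Choose the constant $w_0$ large. Taylor's formula then gives, for all $y$ and all $a\in[1/2,1]$,
$$\mathbb E\,\Phi(y+a\Lambda\omega_k)-\Phi(y)\ge\frac{\gamma^2}{10}\,w(y)^{\gamma-2}. \tag{9}$$

Any further displacement $e\in\mathbb R^2$ from $y+a\Lambda\omega_k$ lowers $\Phi$ by at most
$$\frac{\gamma^2}{20}\,w(y)^{\gamma-2}+C|e|^2w(y)^\gamma. \tag{10}$$
Indeed, for $|e|\le1$ the change is at most $C|e|w(y)^{\gamma-1}$, and Young's inequality applies. For $|e|>1$, the loss is at most $Cw(y)^\gamma$ because $\Phi\ge0$.

Fix $K\le m<2K$, and put $Y_k=K\Lambda(\bar x_k-\bar x_m)$. Then $w(Y_k)\le CK$. For $m\le k<2K$, the vector $\omega_k$ is independent of $Y_k$. Apply (9) and (10) with $a=K/k$ and $e=a\Lambda e_k$, and sum over $k$. By (8),
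$$\frac{\gamma^2}{20}\sum_{k=m}^{2K-1}\mathbb E\,w(Y_k)^{\gamma-2}\le\mathbb E\,\Phi(Y_{2K})+CK^\gamma\sum_{k=m}^{2K-1}\mathbb E|e_k|^2\le CK^\gamma .$$

Call an ordered pair $(m,k)\in[K,2K)^2$ *close* if $|\bar x_k-\bar x_m|\le K^{\gamma-1}$. For a close pair, $w(Y_k)^{\gamma-2}\ge K^{-2\gamma}/C$. Summing over $m$ shows that the expected number of close pairs, including the diagonal, is at most $CK^{1+3\gamma}$.

By Markov's inequality, Borel–Cantelli and Lemma 1, the following hold almost surely for all large powers of two $K$:

- there are at most $K^{1+4\gamma}$ close pairs;
- agent 1 is active in at least $p_1K/2$ iterations of $[K,2K)$;
- $\delta_k\le K^{\gamma-1}/3$ throughout this interval.

A graph on $n$ vertices has an independent set of size at least $n^2/\sum_v(1+\deg v)$, by Turán's theorem. So agent 1 is active in $\Omega(K^{1-4\gamma})$ iterations of which no two are close. By (4), the corresponding queries are $K^{\gamma-1}/3$-separated.

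Given $T$, choose the power of two $K$ with $2K\le T<4K$. This gives $N(Q_T^{12},1/T)=\Omega(T^{1-4\gamma})$. Letting $\gamma$ tend to zero along a sequence proves (c). ∎

### 4.2 Privacy Guarantees

**Theorem 1.** Consider the algorithm of Section 3 under Assumptions 1 and 3, with the Gaussian masks (2). Suppose that the good agents induce a connected graph, and let $\mathbf f,\mathbf f'\in\mathcal F_s$ be equivalent.

**(a)** If $s>s^*$, then
$$\mathrm{KL}\big(\mathrm{View}_\infty(\mathbf f)\,\|\,\mathrm{View}_\infty(\mathbf f')\big)\le\epsilon(\sigma)\,\|\mathbf f-\mathbf f'\|^2,$$
where $\epsilon(\sigma)$ does not depend on the instances and tends to zero as $\sigma\to\infty$.

**(b)** If $s\le s^*$, then for $T\ge2$,
$$\mathrm{KL}\big(\mathrm{View}_T(\mathbf f)\,\|\,\mathrm{View}_T(\mathbf f')\big)\le C\,T^{2\kappa}(\log T)^6\,\|\mathbf f-\mathbf f'\|^2 .$$

**Proof.** Following [1], take a rooted spanning tree of the good agents. For a link $e$ from a child to its parent, let $H_e$ be the sum of $f_i'-f_i$ over the child's subtree. Put $H_e=0$ on all other links. The instance $\mathbf f'$ with masks $R+H$ then has the same obfuscated functions as $\mathbf f$ with masks $R$.

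We may therefore generate both views by running $\mathbf f'$. For the view of $\mathbf f'$, the coefficients $\zeta_{e,\lambda}$ have mean zero. For the view of $\mathbf f$, they have means $\mu_{e,\lambda}$ which, by (1), satisfy
$$|\mu_{e,\lambda}|\le C\sigma^{-1}(1+j)^2\,2^{-\beta j}\,\|\mathbf f-\mathbf f'\|,\qquad j=j(\lambda).$$

Condition on the schedule and on the masks that touch $\mathcal C$. These have the same law in both cases and are independent of the other coefficients. At each iteration, reveal every previously unrevealed coefficient whose wavelet has a current query point in its support. The revealed coefficients determine the execution.

The set of indices revealed at an iteration is determined by the values revealed earlier. Given those values, the new coefficients are independent normal variables with unit variance and their original means. Their conditional divergence is half the sum of the corresponding $\mu_{e,\lambda}^2$.

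At level $j$, at most $CN(Q_T,2^{-j})$ wavelet supports meet $Q_T$. The chain rule and the data processing inequality now give
$$\mathrm{KL}\big(\mathrm{View}_T(\mathbf f)\,\|\,\mathrm{View}_T(\mathbf f')\big)\le\frac{C\|\mathbf f-\mathbf f'\|^2}{\sigma^2}\sum_{j\ge0}(1+j)^4\,2^{-2\beta j}\,\mathbb EN(Q_T,2^{-j}), \tag{11}$$
where the expectation is for the execution on $\mathbf f$. Divergence converges along increasing $\sigma$-fields, so (11) also holds for $T=\infty$.

By Proposition 1(a) and (3),
$$\sigma^{-2}\,\mathbb EN(Q_\infty,2^{-j})\le C(1+j)\min\{2^{dj},\,\sigma^{-1/2}2^j\}.$$
If $s>s^*$, then $2\beta>d$. The first term of the minimum makes the series in (11) summable, uniformly in $\sigma$. The second term makes each summand tend to zero. Dominated convergence proves (a).

For (b), use the first term of the minimum when $2^{dj}\le T$, and use $N(Q_T,2^{-j})\le ST$ otherwise. Each of the two ranges contributes at most $CT^{1-2\beta/d}(\log T)^6\|\mathbf f-\mathbf f'\|^2$. Finally, $1-2\beta/d=2\kappa$. ∎

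### 4.3 Loss of Privacy

**Theorem 2.** Consider the algorithm of Section 3 under Assumptions 1–3, with an arbitrary mask law. Let $2<s<s^*$ and $\eta>0$. There are instances $\mathbf f^t\in\mathcal F_s$, affine in $t\in[0,1]$, and estimators $\hat t_T$ with the following properties.

1. Every $\mathbf f^t$ has aggregate $S|x|^2$ and strongly convex local objectives. The instances differ only at agents 1 and 2.
2. The estimator $\hat t_T$ is computed from the states and the schedule through iteration $T$. It uses neither the masks nor the offsets $b_i$.
3. For $t=0$, for $t=1$, and for almost every $t\in[0,1]$, the execution on $\mathbf f^t$ almost surely satisfies
$$|\hat t_T-t|\le T^{-\kappa+\eta}\qquad\text{for all large }T.$$

**Proof.** It suffices to prove the error bound $O(T^{-\kappa+7\eta})$ for small $\eta$. We draw the segment of instances at random and fix the draw at the end.

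*Step 1: the instances.* Let $\phi$ be a smooth function supported in $[-1,1]^D$, with $\partial_1\phi=1$ on $[-\frac12,\frac12]^D$. For $\ell\in\{1,\frac12,\frac14,\dots\}$ and $z\in\ell\mathbb Z^D$, put
$$\phi_{\ell,z}(x)=\ell^s\phi\big((x-z)/\ell\big),\qquad g=\theta\sum_{\ell,z}\xi_{\ell,z}\,\phi_{\ell,z},$$
where the $\xi_{\ell,z}$ are independent uniform signs.

At each scale, the supports have bounded overlap. Hence the sum over scales converges in $C^2$, and the Hessians of $g$ at two points at distance $r$ differ by at most
$$C\theta\sum_\ell\ell^\beta\min(1,r/\ell)\le C\theta r^\beta .$$
Choose $\theta>0$ so that $\|g\|_s\le\frac12\min(L,1)$ for all choices of coefficients in $[-1,1]$.

Let $\phi_0$ be a smooth compactly supported function equal to 1 on $\mathcal X$. Draw $\Theta$ independently and uniformly from a ball about the origin in $\mathcal Z$. Take the ball so small that $\|\phi_0(x)\langle\Theta_i,x\rangle\|_s\le\frac12\min(L,1)$ for every $i$. Define
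$$f_i^t(x)=|x|^2+\phi_0(x)\langle\Theta_i,x\rangle+t\,\nu_i\,g(x),$$
where $\nu_1=1$, $\nu_2=-1$, and $\nu_i=0$ otherwise. These instances lie in $\mathcal F_s$, have $x^*=0$, and satisfy property 1.

Fix $t$. Given the masks and the signs, the array with rows
$$G_i^*=\Theta_i+\nabla Z_i(0)+t\nu_i\nabla g(0)$$
has a density on $\mathcal Z$. So the conclusions of Proposition 1(b) and (c) hold almost surely.

*Step 2: many queries are fresh.* Fix $T$ and put $h=T^{-1/d}$. List the queries of agents 1 and 2 through iteration $T$ in time order, with agent 1 first within an iteration. There are at most $2T$ of them. Let query $n$ be made by agent $i_n$, at iteration $k_n$ and at the point $y_n$. For $n\ge2$, let $\Delta_n=\min_{m<n}|y_n-y_m|$. We claim that
$$N(Q_T^{12},h)\le1+4\sum_{n\ge2}\min(1,\Delta_n/h). \tag{12}$$

To see this, join each query to a nearest earlier one. This gives a tree with edge lengths $\Delta_n$. Take an $h$-separated set with at least two points. From each of its points, follow the tree toward another one, until first leaving the open ball of radius $h/2$ about the starting point. The traversed edges contribute at least $1/2$ to the sum in (12), and each has an endpoint in that ball. The balls are disjoint, so each edge is counted at most twice. This proves (12).

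Call query $n$ *fresh* if it is not its agent's first query, $k_n\ge T^{1-\eta}$, and $\Delta_n\ge hT^{-\eta}$. Let $\mathcal I$ be the set of fresh queries. The other queries contribute at most $4T^{1-\eta}+2$ to the sum in (12). By Proposition 1(c), almost surely,
$$|\mathcal I|\ge T^{1-\eta}\qquad\text{for all large }T. \tag{13}$$

*Step 3: the estimator.* Let $\ell$ be the largest power of two with $2\sqrt D\,\ell\le hT^{-\eta}$. For a fresh query $n$, let $z_n$ be a point of $\ell\mathbb Z^D$ nearest to $y_n$, with ties broken by a fixed rule. Then $\partial_1\phi_{\ell,z_n}(y_n)=\ell^{s-1}$. The support of this bump lies within distance $\frac32\sqrt D\,\ell<\Delta_n$ of $y_n$. It therefore contains none of $y_1,\dots,y_{n-1}$.

For any listed query $n$, write $i=i_n$ and $k=k_n$. Let $O_n$ be the first coordinate of $(\Gamma_k^i/c)(v_k^i-x_{k+1}^i)$, which the adversary can compute. If the projection is inactive, then
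$$O_n=\pi_n\,\partial_1\hat f_i(y_n),\qquad \pi_n=\frac{\Gamma_k^i}{\Gamma_k^i+b_i}.$$
Let $n'$ denote the previous query of the same agent. Define
$$\hat t_T=\frac1{\theta\,\ell^{s-1}|\mathcal I|}\sum_{n\in\mathcal I}\nu_{i_n}\,\xi_{\ell,z_n}\,(O_n-O_{n'}),$$
with $\hat t_T=0$ if $\mathcal I$ is empty. The signs describe the segment of instances and are known to the estimator; the secret is $t$.

For $n\in\mathcal I$, let $F_n$ be $\hat f_{i_n}$ with the single bump indexed by $(\ell,z_n)$ deleted. Put
$$U_n=\pi_n\,\partial_1F_n(y_n)-\pi_{n'}\,\partial_1F_n(y_{n'}).$$
Almost surely, for large $T$, the projection is inactive at $n$ and $n'$ for every $n\in\mathcal I$. Then
$$\hat t_T=\frac t{|\mathcal I|}\sum_{n\in\mathcal I}\pi_n+\frac1{\theta\,\ell^{s-1}|\mathcal I|}\sum_{n\in\mathcal I}\nu_{i_n}\xi_{\ell,z_n}U_n . \tag{14}$$

The counters grow linearly, so $1-\pi_n=O(1/k_n)$ and $|\pi_n-\pi_{n'}|=O(k_n^{-2})$. The gradients of the $F_n$ are bounded and Lipschitz, with constants that depend on the masks but not on $n$ or $T$. Now use Proposition 1(b), together with $k_n\ge T^{1-\eta}$ and $1/d\le2$. Almost surely,
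$$\max_{n\in\mathcal I}|U_n|\le hT^{3\eta}\qquad\text{for all large }T. \tag{15}$$

*Step 4: the masks cannot correlate with fresh signs.* For $1\le n\le2T$, put $\Xi_n=\nu_{i_n}\xi_{\ell,z_n}U_n$ if query $n$ exists, is fresh, and has $|U_n|\le hT^{3\eta}$. Otherwise put $\Xi_n=0$. Condition on $\Theta$, the masks and the schedule, so that only the signs are random.

Consider the event that query $n$ is fresh and $z_n=z$. On this event, flip the sign $\xi_{\ell,z}$. The corresponding bump vanishes near $y_1,\dots,y_{n-1}$, and the other agents do not use $g$. By induction over the iterations, the flip leaves $y_1,\dots,y_n$ unchanged. It is therefore a measure-preserving involution of the event.

The bump assigned to an earlier fresh query contains that query in its support, so it is a different bump. Thus the flip preserves $\Xi_1,\dots,\Xi_{n-1}$. It also preserves $U_n$, and so it negates $\Xi_n$. Summing over $z$ gives
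$$\mathbb E[\Xi_n\mid\Xi_1,\dots,\Xi_{n-1}]=0 .$$

Azuma's inequality now yields
$$\mathbb P\Big(\Big|\sum_n\Xi_n\Big|>hT^{1/2+4\eta}\Big)\le2\exp(-T^{2\eta}/4),$$
which is summable in $T$. Combine this with (13), (14) and (15), and with $\ell^{s-1}\ge h^{1+\beta}T^{-2\eta}/C$. Almost surely,
$$|\hat t_T-t|=O\big(T^{-1+\eta}+h^{-\beta}T^{-1/2+7\eta}\big)=O(T^{-\kappa+7\eta}).$$

This holds for each fixed $t$. By Fubini's theorem, for almost every draw of $(\Theta,\xi)$ it holds at $t=0$, at $t=1$, and at almost every $t$. Fix such a draw. ∎

**Corollary 3.** Consider the algorithm of Section 3 under Assumptions 1–3. Suppose that the good agents include agents 1 and 2 and induce a connected graph. Then $\mathcal F_s$ can be hidden if $s>s^*$, and it is exposed if $s<s^*$. In particular, for $9/4<s<5/2$, it can be hidden under a synchronous schedule and is exposed under an asynchronous one.

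**Proof.** The first assertion follows from Theorem 1(a), since $\|\mathbf f-\mathbf f'\|\le2L$. For the second, apply Theorem 2 with $\eta<\kappa$. The event $\{\hat t_T\to0\}$ has probability one under $\mathbf f^0$ and probability zero under $\mathbf f^1$. ∎

**Remark 2 (The rate is optimal).** Use the Gaussian masks, and put $r=T^{-\kappa-\eta}$. By Theorem 1(b) and Pinsker's inequality, the views of $\mathbf f^t$ and $\mathbf f^{t+3r}$ through iteration $T$ have total variation distance $o(1)$, uniformly in $t$. For any estimator, the probabilities of error at most $r$ at these two parameters therefore sum to at most $1+o(1)$. Integrating over $t$ shows that no estimator achieves error $r$ with probability tending to one for almost every $t$.

For $2<s<9/4$, both schedules leak. The optimal asynchronous exponent then exceeds the synchronous one by $s-2$.

**Remark 3 (Relation to the original guarantee).** All the instances above satisfy the assumptions of [1], with the functions that have Lipschitz gradients on $\mathcal X$ as the admissible group. The compatibility theorem of [1] remains valid for them. Theorem 2 shows that on this class, with our step sizes, no mask law can strengthen compatibility to statistical indistinguishability. This holds for every network, however well connected, under any schedule allowed by Assumption 3.

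## 5 Conclusion

We studied function sharing with objective-independent, Lipschitz-gradient masks, harmonic step sizes and a strongly convex aggregate. Its statistical privacy is decided by the dimension of the set of points at which gradients are evaluated. Random asynchrony raises this dimension from $1/2$ to $1$, and so raises the required smoothness from $9/4$ to $5/2$. The thresholds do not depend on the ambient dimension $D\ge2$, although the constants do.

We have not settled the endpoints $s=s^*$ or the asynchronous case $D=1$. The lower bound also does not cover other step size rules, masks chosen as a function of the objectives, or the deterministic update times of [4].
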